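# On the Global Convergence of Recursive Maximum Likelihood and Adaptive Control for a Class of Two-State Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Adaptive controllers for partially observed Markov chains are usually analyzed on the assumption that a recursive estimator finds the true parameter. Stochastic approximation only brings such an estimator to a stationary point. We close this gap for two classes of two-state chains with positive transition probabilities and a known, informative sensor. Among all positive matrices, the true one is the only stationary point of the limiting log-likelihood if (a) the true chain has nonpositive lag-one correlation, whatever the sensor, or (b) the true chain and the sensor are both symmetric. Projected onto a suitable parameter rectangle in the corresponding class, recursive maximum likelihood converges to the true value with probability 1 from every initial guess. For finitely many observations, and with probing of zero density, this gives a self-optimizing policy. An example shows that rectangles of positively correlated asymmetric chains can contain false local maxima.**

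## I. INTRODUCTION

A standard way to control a partially observed Markov decision process (POMDP) with unknown transition probabilities is to run a filter and a parameter estimator side by side, each feeding the other. The scheme goes back to Arapostathis and Marcus [1], and a general method for proving it self-optimizing was given in [6]. Hsu, Chuang and Arapostathis [9] apply that method under a mixing condition. They assume that the estimates converge to the true parameter with increments of order $1/t$, and refer to the ordinary differential equation method for such a sequence.

That method does not identify the limit. For recursive maximum likelihood it gives convergence to the stationary points of the limiting log-likelihood $L$ [13], and under analyticity to one of them [15]. The estimates are therefore consistent from every initial guess only if false attractors can be excluded. This was done for scalar ARMA models by Åström and Söderström [2], and for independent samples from balanced mixtures of two Gaussians in [4], [16].

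Less is known for hidden Markov models, where $L$ has no closed form. The guarantees of [17] for the Baum–Welch algorithm, whose main example is a symmetric two-state chain, need an initial guess near the truth. Zhao and Poupart [18] examined numerically the symmetric two-state chain with a known binary sensor, and conjectured that local optima disappear in long samples. We know of no proof even in that case. Moment methods [10] give consistent estimators of another kind, but say nothing about the likelihood recursion.

In this paper we consider two-state chains with positive transition matrices and a known sensor, which may be arbitrarily noisy provided it distinguishes the states. We prove that a false stationary point can exist only if both the true and the fitted chain are positively correlated. If the true chain and the sensor are symmetric, there is none at all. Global convergence on the parameter sets of Assumption 3.1 follows. For these models the hypothesis of [9] on the estimates thus becomes a theorem.

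The proof writes the gradient of $L$ as a quadratic form in the joint law of the true state and the mismatched filter. The kernel of this form is the reciprocal of the likelihood factor that joins past and future. In both of our cases the form is definite on the relevant measures, and a Bayes update strictly contracts the filter's calibration error in the resulting norm. An algebraic identity turns this contraction into a direction of ascent. The argument is modeled on reflection positivity in statistical mechanics [7].

Section II describes the model and the algorithm. Section III contains the results, with two technical proofs deferred to the Appendix. Section IV states what remains open.

## II. PRELIMINARIES

### A. Partially Observed Markov Decision Process

The state space is $\{0,1\}$ and the action space $\boldsymbol U$ is finite. The observation space $\boldsymbol Y$ carries a $\sigma$-finite measure $dy$. Under action $u$ the state moves according to an unknown stochastic matrix $P(u)$ with positive entries. The new state $j$ then emits an observation with known density $g^u_j$. We drop $u$ whenever a single action is held fixed.

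The pair $(g_0,g_1)$ is the *sensor*. We always assume that its two laws differ and, without loss, that $g_0+g_1>0$. The sensor is *symmetric* if $g_1(y)=g_0(\bar y)$ for some involution $y\mapsto\bar y$ preserving $dy$. Examples are the binary symmetric channel and a two-level signal in Gaussian noise.

An information state is the probability $\psi\in[0,1]$ assigned to state 1. We write $\boldsymbol\psi=(1-\psi,\psi)$ and

$$V(\xi,y):=(1-\xi)g_0(y)+\xi g_1(y),\qquad T(\xi,y):=\frac{\xi g_1(y)}{V(\xi,y)} .$$

### B. Ergodic Control

For a cost $c(x,u)\ge0$, the long-run average cost of a policy $\pi$ is

$$J(\psi_0,\pi):=\limsup_{n\to\infty}\frac1n\,\mathbb E^\pi_{\psi_0}\sum_{t=0}^{n-1}c(X_t,U_t).$$

Put $\tilde c(\psi,u):=(1-\psi)c(0,u)+\psi c(1,u)$, and let $\xi_u(\psi)$ be the mass of state 1 under $\boldsymbol\psi P(u)$.

*Lemma 2.1:* ([8]; [9, Theorem 2.2 and Lemma 3.1]) Suppose $\boldsymbol Y$ is finite and every $P(u)$ is positive. Then there are a constant $\rho$ and a continuous concave function $h$ such that

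$$\rho+h(\psi)=\min_u\Big\{\tilde c(\psi,u)+\sum_yV^u(\xi_u(\psi),y)\,h\big(T^u(\xi_u(\psi),y)\big)\Big\}.\tag{1}$$

The constant $\rho$ is the optimal average cost from every $\psi_0$.

A policy that does not use the true parameter is *self-optimizing* if its average cost equals the true value of $\rho$.

### C. Stochastic Matrix and Filter

A positive $2\times2$ stochastic matrix can be written as

$$P=\lambda I+(1-\lambda)\mathbf 1\,(1-p,\;p),$$

where $p$ is the stationary probability of state 1 and $\lambda\in(-1,1)$ is the lag-one correlation. The chain is *symmetric* if $p=1/2$. Let $\sigma:=\sqrt{p(1-p)}$, $\zeta_i:=(i-p)/\sigma$ and $D:=\operatorname{diag}(1-p,p)$. Then

$$(PD^{-1})_{ij}=1+\lambda\zeta_i\zeta_j>0.\tag{2}$$

In particular the chain is reversible. We also use the coordinate

$$\tau:=\frac{P_{00}P_{11}}{P_{01}P_{10}}-1=\frac{\lambda}{\sigma^2(1-\lambda)^2},$$

which has the sign of $\lambda$. The parameter $\theta=(p,\tau)\in(0,1)\times(-1,\infty)$ describes all positive matrices, and $\nabla$ is the gradient in $\theta$. The symbols $\partial_p,\partial_\lambda$ refer to the coordinates $(p,\lambda)$. An asterisk marks true values, $\mathbb E$ is expectation under the true model, and $K$ denotes constants.

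The filter computed with $\theta$ is $\psi_t=T(\xi(\psi_{t-1}),Y_t)$, where $\xi(\psi)=p+\lambda(\psi-p)$. The log-odds $\eta_t$ of $\xi(\psi_{t-1})$ satisfy $\eta_{t+1}=\Phi(\theta,\eta_t,Y_t)$, with

$$\Phi(\theta,\eta,y):=\log\frac{P_{01}g_0(y)+P_{11}g_1(y)e^\eta}{P_{00}g_0(y)+P_{10}g_1(y)e^\eta}.$$

For $\theta$ in a compact set, $\Phi$ and its derivatives in $(\theta,\eta)$ of order at most two are bounded uniformly in $(\eta,y)$. Moreover $|\partial_\eta\Phi|\le\alpha<1$, which is Birkhoff's contraction [14]. The derivative $w_t=\nabla\eta_t$ obeys

$$w_{t+1}=\nabla\Phi+w_t\,\partial_\eta\Phi .$$

Consider two runs of $(\eta,w)$ on the same observations, with bounded initial values and with parameters, possibly time-varying, that stay within $\delta$ of each other. By these bounds, after $n$ steps the runs differ by at most

$$K(n\alpha^n+\delta).\tag{3}$$

Hence a stationary two-sided observation sequence defines stationary versions of $\psi_t,\eta_t,w_t$. Up to an additive constant, the limiting log-likelihood is

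$$L(\theta):=\mathbb E\,\ell(\eta_t,Y_t),\qquad \ell(\eta,y):=\log\frac{g_0(y)+g_1(y)e^\eta}{(1+e^\eta)(g_0(y)+g_1(y))}.$$

Its gradient $\nabla L=\mathbb E[w_t\,\partial_\eta\ell(\eta_t,Y_t)]$ is Lipschitz on compact sets.

### D. Adaptive Estimation

Let $\Theta$ be a compact rectangle in the $(p,\tau)$ coordinates, possibly degenerate, and let $\Pi$ be the projection onto it. For $\gamma>0$ and arbitrary $\hat\theta_0\in\Theta$, $\hat\eta_1$, $\hat w_1$, the recursive maximum likelihood algorithm is

$$\begin{aligned}
\hat\theta_t&=\Pi\Big(\hat\theta_{t-1}+\frac\gamma t\,\hat w_t\,\partial_\eta\ell(\hat\eta_t,Y_t)\Big),\\
\hat\eta_{t+1}&=\Phi(\hat\theta_t,\hat\eta_t,Y_t),\\
\hat w_{t+1}&=\nabla\Phi(\hat\theta_t,\hat\eta_t,Y_t)+\hat w_t\,\partial_\eta\Phi(\hat\theta_t,\hat\eta_t,Y_t).
\end{aligned}\tag{4}$$

## III. MAIN RESULT

Fix $\theta$ and $\theta_*$. Let $(X,\psi)$ have the stationary joint law of the true state and the filter computed with $\theta$, and let $(X',\psi')$ be an independent copy. Set

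$$z:=\frac{X-p_*}{\sigma_*},\qquad s:=\frac{\psi-p}{\sigma},\qquad \Delta:=p_*-p,\qquad\kappa:=\lambda\lambda_* .$$

The variable $\psi$ is not almost surely constant. Otherwise $T(\xi,Y)$ would be constant for some $\xi\in(0,1)$, which forces $g_0=g_1$.

By (2), the kernel

$$k(\psi,\psi'):=\frac1{\boldsymbol\psi PD^{-1}\boldsymbol\psi'^{\top}}=\frac1{1+\lambda ss'}$$

is positive and bounded. For finite signed measures on $[0,1]$ put

$$\langle\mu,\nu\rangle:=\iint k\,d\mu\,d\nu,\qquad[\mu]:=\langle\mu,\mu\rangle .$$

A bounded function $f$ of $(X,\psi)$ defines the measure $\mu_f(B):=\mathbb E[f;\psi\in B]$. Inside brackets we write $f$ for $\mu_f$. Directly from the definition of $k$,

$$\langle f,\tilde f\rangle+\lambda\langle sf,s\tilde f\rangle=\mathbb Ef\;\mathbb E\tilde f .\tag{5}$$

*Lemma 3.1:* We have $\partial_\lambda L=A$ and $\partial_pL=(1-\lambda)C/\sigma$, where

$$\begin{aligned}
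A&:=\mathbb E\frac{(1+\lambda_*zz')\,ss'}{1+\lambda ss'}=\langle s,s\rangle+\lambda_*\langle zs,zs\rangle,\\
C&:=\mathbb E\frac{(1+\lambda_*zz')\,s}{1+\lambda ss'}=\langle 1,s\rangle+\lambda_*\langle z,zs\rangle .
\end{aligned}\tag{6}$$

*Proof:* See Appendix. ∎

We measure the calibration error of the filter by two linear combinations of $X(1-\psi)$ and $(1-X)\psi$:

$$\begin{aligned}
f_1&:=X(1-\psi)-(1-X)\psi=\Delta+\sigma_*z-\sigma s,\\
f_2&:=\sigma\sigma_*\Big(\frac{X(1-\psi)}{p_*(1-p)}-\frac{(1-X)\psi}{(1-p_*)p}\Big)=\sigma z-\sigma_*s+\Delta zs .
\end{aligned}$$

The same errors just before an observation are obtained by replacing $X$ with $\xi_*(X)$ and $\psi$ with $\xi(\psi)$:

$$f_1^-:=\Delta+\lambda_*\sigma_*z-\lambda\sigma s,\qquad f_2^-:=\lambda_*\sigma z-\lambda\sigma_*s+\kappa\Delta zs .$$

Define the positive operator

$$\mathcal K\varphi(\psi):=\int\frac{g_0(y)g_1(y)}{V(\xi(\psi),y)}\,\varphi\big(T(\xi(\psi),y)\big)\,dy,$$

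which acts on measures by $(\mu\mathcal K)(\varphi)=\mu(\mathcal K\varphi)$.

*Lemma 3.2:* The following hold.

1) $\mu_{f_i}=\mu_{f_i^-}\mathcal K$ for $i=1,2$.
2) $\langle\mu\mathcal K,\nu\rangle=\langle\mu,\nu\mathcal K\rangle$ for all $\mu,\nu$.
3) $\mathcal K1\le r$ for some $r\in(0,1)$.
4) If $\mu_{f_1^-}=0$, then $\theta=\theta_*$.

*Proof:* 1) Condition on $(X_0,\psi_0)$, and abbreviate $\xi=\xi(\psi_0)$ and $\xi_*=\xi_*(X_0)$. Since $1-T(\xi,y)=(1-\xi)g_0(y)/V(\xi,y)$, the conditional mean of $X_1(1-\psi_1)\varphi(\psi_1)$ is $\xi_*(1-\xi)\mathcal K\varphi(\psi_0)$. Likewise, that of $(1-X_1)\psi_1\varphi(\psi_1)$ is $(1-\xi_*)\xi\,\mathcal K\varphi(\psi_0)$. Take linear combinations and use stationarity.

2) Let $G(y):=\operatorname{diag}(g_0(y),g_1(y))$. Applying $\mathcal K$ to the first argument of $k$ gives

$$\int\frac{g_0(y)g_1(y)}{\boldsymbol\psi PG(y)PD^{-1}\boldsymbol\psi'^{\top}}\,dy .$$

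The matrix $PG(y)PD^{-1}$ is symmetric by reversibility, so this expression is symmetric in $\psi,\psi'$.

3) With $d=g_1-g_0$ we have $g_0=V-\xi d$ and $g_1=V+(1-\xi)d$. Hence

$$\mathcal K1=1-\xi(1-\xi)\int\frac{d^2}V\,dy\le1-\xi(1-\xi)\|d\|_1^2 ,$$

and $\xi(\psi)$ is bounded away from 0 and 1.

4) By 1), $\mu_{f_1}=0$ as well, that is, $\mathbb E[X\mid\psi]=\psi$. Then $\mu_{f_1^-}=0$ says that $\xi_*(\psi)=\xi(\psi)$ almost surely. These affine maps agree at two points, so $P=P_*$. ∎

The next step is the classical iteration of the Cauchy–Schwarz inequality for symmetrizable operators [12].

*Corollary 3.3:* Suppose $\langle\cdot,\cdot\rangle$ is semidefinite, of either sign, on a $\mathcal K$-invariant linear space of measures. Then $|[\mu\mathcal K]|\le r^2|[\mu]|$ on that space.

*Proof:* Let $N_n:=|[\mu\mathcal K^n]|$. By Lemma 3.2,

$$N_n=|\langle\mu\mathcal K^{n-1},\mu\mathcal K^{n+1}\rangle|\le\sqrt{N_{n-1}N_{n+1}},\qquad N_n\le Kr^{2n}.$$

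If $N_1>r^2N_0$, the first inequality makes every $N_n$ positive and $N_{n+1}/N_n$ nondecreasing. This contradicts the second. ∎

We now relate the calibration errors to the gradient.

*Lemma 3.4:* For all $\theta$ and $\theta_*$,

$$\begin{aligned}
&\kappa\big([f_1^-]-[f_1]\big)+[f_2^-]-\kappa^2[f_2]\\
&\qquad=2\kappa\sigma^2\Delta\,\partial_pL+\big(\lambda^2\sigma_*^2(1-\lambda_*^2)-\kappa\sigma^2(1-\lambda^2)\big)\,\partial_\lambda L .
\end{aligned}\tag{7}$$

If $p=p_*=1/2$, then

$$[f_1^-]-\kappa[f_1]=\tfrac14\lambda(\lambda-\lambda_*)\,\partial_\lambda L.\tag{8}$$

*Proof:* Put $a_1=\langle zs,zs\rangle$, $a_2=\langle s,zs\rangle$, $a_3=\langle z,zs\rangle$ and $a_4=\langle z,s\rangle$. From (5), (6) and $\mathbb Ez=0$,

$$\begin{gathered}
\langle z,z\rangle=-\lambda a_1,\qquad\langle1,z\rangle=-\lambda a_2,\qquad\langle s,s\rangle=A-\lambda_*a_1,\\
\langle1,s\rangle=C-\lambda_*a_3,\qquad\langle1,1\rangle=1-\lambda A+\kappa a_1 .
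\end{gathered}$$

Define

$$\begin{aligned}
R_1&:=(\Delta^2-\lambda\sigma^2-\lambda_*\sigma_*^2)a_1-2\Delta\sigma_*a_2+2\Delta\sigma a_3-2\sigma\sigma_*a_4,\\
R_2&:=(\kappa\Delta^2-\lambda\sigma_*^2-\lambda_*\sigma^2)a_1-2\lambda\Delta\sigma_*a_2+2\lambda_*\Delta\sigma a_3-2\sigma\sigma_*a_4 .
\end{aligned}$$

Expanding the four squares gives

$$\begin{aligned}
{}[f_1^-]&=\Delta^2+\kappa R_1+(\lambda^2\sigma^2-\lambda\Delta^2)A-2\lambda\Delta\sigma C, &\quad [f_2]&=R_1+\sigma_*^2A,\\
[f_1]&=\Delta^2+R_2+(\sigma^2-\lambda\Delta^2)A-2\Delta\sigma C, &\quad [f_2^-]&=\kappa R_2+\lambda^2\sigma_*^2A .
\end{aligned}$$

On the left of (7), $R_1$ and $R_2$ cancel, and the remaining terms form the right side. If $p=p_*=1/2$, then $f_1=f_2$, and the first row gives (8). ∎

*Lemma 3.5:* Let $\theta\ne\theta_*$.

1) If $\lambda<0$ and $\lambda_*<0$, put $\Omega:=\sigma^2(1-\lambda^2)/|\lambda|$. Then
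$$2\sigma^2\Delta\,\partial_pL+|\lambda|(\Omega_*-\Omega)\,\partial_\lambda L>0 .$$
2) If $\lambda<0\le\lambda_*$, then $\partial_\lambda L>0$.
3) If $\lambda=0$, then $\partial_pL=\iota\Delta$ and $\partial_\lambda L=\sigma^2\iota^2(\Delta^2+\lambda_*\sigma_*^2)$ for some $\iota>0$.
4) If $\lambda_*\le0<\lambda$ and $\partial_pL=0$, then $\partial_\lambda L<0$.
5) If the sensor is symmetric and $p=p_*=1/2$, then $(\lambda_*-\lambda)\,\partial_\lambda L>0$.

*Proof:* Suppose first that $\lambda<0$. The diagonal entries in (2) show that $|\lambda|s^2<1$ on the whole range of $s$. Therefore

$$[\mu]=\sum_{n\ge0}|\lambda|^n\Big(\int s^n\,d\mu\Big)^2,$$

which is positive unless $\mu=0$.

1) Lemma 3.2 and Corollary 3.3 give $0\le[f_i]\le r^2[f_i^-]$ and $[f_1^-]>0$. Since $0<\kappa<1$, the left side of (7) is positive. Divide (7) by $\kappa$.

2) By (6), $A\ge[s]\ge|\lambda|(\mathbb Es^2)^2>0$.

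3) Here $s=\sigma(g_1-g_0)(Y)/V(p,Y)$. With $\iota:=\int(g_1-g_0)^2/V(p,y)\,dy$ we get $\mathbb Es=\sigma\iota\Delta$ and $\mathbb E[zs]=\sigma\sigma_*\iota$. Substitute these in (6).

4) Let $e_\pm(z):=1\pm\sqrt{|\lambda_*|}\,z$. Both are positive by (2) for $P_*$, and

$$1+\lambda_*zz'=\tfrac12\big(e_+(z)e_-(z')+e_-(z)e_+(z')\big).$$

Let $\nu$ be the law of $(s,s')$ after reweighting by $e_+(z)e_-(z')k$ and normalizing. By (6), $A$ and $C$ are positive multiples of $\mathbb E_\nu[ss']$ and $\mathbb E_\nu[s+s']$ respectively.

The law $\nu$ has density $k$ with respect to a product $\nu_+\otimes\nu_-$ of measures equivalent to the law of $s$. Writing $k_{ij}=(1+\lambda s_is_j')^{-1}$, we have

$$k_{11}k_{22}-k_{12}k_{21}=-\lambda(s_1-s_2)(s_1'-s_2')\,k_{11}k_{12}k_{21}k_{22}.$$

Since $s$ is not constant,

$$4\operatorname{Cov}_\nu(s,s')=\int(s_1-s_2)(s_1'-s_2')(k_{11}k_{22}-k_{12}k_{21})\,d\nu_+^{\otimes2}\,d\nu_-^{\otimes2}<0 .$$

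If $C=0$, the means of $s$ and $s'$ under $\nu$ are opposite. Hence $\mathbb E_\nu[ss']<0$.

5) The case $\lambda=0$ follows from 3), so let $\lambda\neq0$. By symmetry, $(z,s)$ and $(-z,-s)$ have the same law. Thus $\mu_{f_1^-}$ is odd under $s\mapsto-s$. The operator $\mathcal K$ commutes with this reflection, so it preserves odd measures. Since $|s|\le1$, on odd measures

$$\|\mu\|^2:=-\frac{[\mu]}\lambda=\sum_{n\ge0}\lambda^{2n}\Big(\int s^{2n+1}d\mu\Big)^2,$$

which is positive unless $\mu=0$. By (8), Corollary 3.3 and Lemma 3.2,

$$\tfrac14(\lambda_*-\lambda)\,\partial_\lambda L=\|f_1^-\|^2-\kappa\|f_1\|^2\ge(1-r^2)\|f_1^-\|^2>0 .\qquad∎$$

In the symmetric case it remains to exclude asymmetric, positively correlated fits. We use the principle that external fields cannot increase the influence of a bias in a ferromagnet. It appears in [3] for trees and in [5] for general graphs. We include the short proof for a chain because we need strict inequality.

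*Lemma 3.6:* Suppose the sensor is symmetric, $p_*=1/2$, $\lambda>0$ and $p\neq1/2$. Then $\nabla L(\theta)\ne0$.

*Proof:* After relabeling, $p>1/2$. Let $(1+M)/2$ be the probability that the model $\theta$ assigns to $X_0=1$ given the whole sequence $Y$. By (12) in the Appendix, $\nabla L=0$ implies $\mathbb EM=2p-1$. We show that $\mathbb EM<2p-1$.

Define $\beta>0$, $b>0$ and $b_t\in[-\infty,\infty]$ by

$$e^{4\beta}=1+\tau,\qquad e^{2b}=P_{11}/P_{00},\qquad e^{2b_t}=g_1(Y_t)/g_0(Y_t).$$

The matrix $P$ is diagonally similar to a multiple of the Ising transfer matrix with coupling $\beta$ and field $b$. With $F(v):=\operatorname{artanh}(\tanh\beta\,\tanh v)$, it follows that

$$M=M(b;Y):=\tanh\big(b+b_0+F(v_{-1})+F(v_1)\big),\qquad v_{\pm t}=b+b_{\pm t}+F(v_{\pm(t+1)}).$$

The recursions are understood as limits of those started from 0 at a large distance. Let $v_t^0$ be their values when all $b_t$ are zero. In that case $M=2p-1$.

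For $f=F$ or $f=\tanh$, the function $f$ is odd, and $f'$ is positive and strictly decreasing on $[0,\infty)$. So for $d>0$ and $v\in[-\infty,\infty]$,

$$0\le f(v+d)-f(v-d)\le2f(d),$$

with equality on the right only if $v=0$. By induction, replacing $b$ with $-b$ lowers $F(v_t)$ by an amount in $[0,2F(v_t^0)]$. Consequently

$$M(b;Y)-M(-b;Y)\le2(2p-1).$$

Equality requires the two arguments of $\tanh$ to have midpoint zero. That midpoint is $b_0$ plus a bounded function of $(Y_t)_{t\ne0}$. Given these observations, $Y_0$ has a positive density, so $b_0$ is not constant. The inequality is therefore strict with positive probability.

Finally, $M(-b;Y)=-M(b;\bar Y)$, and $\bar Y$ has the law of $Y$. Taking expectations gives $\mathbb EM<2p-1$. ∎

*Theorem 3.7:* Let the true matrix be positive, and let the sensor be any known pair of distinct laws. If $\nabla L(\theta)=0$ at a positive matrix $\theta\ne\theta_*$, then $\lambda>0$ and $\lambda_*>0$. Moreover, $\theta_*$ is the only stationary point of $L$ among all positive matrices in each of these cases:

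a) $\lambda_*\le0$;

b) the sensor is symmetric and $p_*=1/2$.

*Proof:* The point $\theta_*$ maximizes $L$ by the information inequality, so it is stationary. The first assertion, and hence a), follows from parts 1)–4) of Lemma 3.5. In case b), a false stationary point has $\lambda>0$. It then has $p=1/2$ by Lemma 3.6, contrary to part 5) of Lemma 3.5. ∎

The projection in (4) could create further equilibria on the boundary of $\Theta$. This does not happen on the following sets.

*Assumption 3.1:* The compact rectangle $\Theta$ contains $\theta_*$, and one of the following holds:

a) $\Theta=[p_-,p_+]\times[\tau_-,0]$;

b) the sensor is symmetric and $\Theta=\{1/2\}\times[\tau_-,\tau_+]$.

*Lemma 3.8:* Let $\Theta$ be a compact rectangle containing $\theta_*$. Suppose that at every other point of $\Theta$, the function $L$ has positive derivative in some direction pointing into $\Theta$. Then $\hat\theta_t\to\theta_*$ with probability 1. This remains true if the hidden state is altered in an arbitrary nonanticipating way after observations number $j(j+1)/2$, $j\in\mathbb N$.

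*Proof:* See Appendix. ∎

*Theorem 3.9:* Suppose Assumption 3.1 holds. For every $\gamma>0$, every initialization of (4) and every initial law of the chain, $\hat\theta_t\to\theta_*$ with probability 1. Also $|\hat\theta_t-\hat\theta_{t-1}|\le K/t$.

*Proof:* The increment bound holds because $\hat w_t$ and $\partial_\eta\ell$ are bounded. We verify the hypothesis of Lemma 3.8. In case b) it is part 5) of Lemma 3.5, so consider case a).

If $\lambda=0$, use part 3). We move $p$ toward $p_*$ when $\Delta\ne0$, and decrease $\tau$ when $\Delta=0$. If $\lambda<0=\lambda_*$, we increase $\tau$, by part 2).

Now let $\lambda,\lambda_*<0$. Part 1) gives the ascent direction

$$(v_p,v_\lambda)=\big(2\sigma^2\Delta,\ |\lambda|(\Omega_*-\Omega)\big).$$

Its first component points toward $p_*$, and $\theta$ is not on the edge $\tau=0$. It therefore suffices to show that its $\tau$-component $v_\tau$ is nonnegative when $\tau\le\tau_*$.

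Write $q=|\tau|\in(0,1)$ and $m=1-2p$. The definitions give

$$q\Omega=\frac{1+\lambda}{1-\lambda}=\sqrt{1-q+qm^2},\qquad|\lambda|\,\partial_\lambda\tau=q^2\Omega,\qquad\partial_p\tau=\frac{qm}{\sigma^2}.$$

Since $2\Delta=m-m_*$,

$$v_\tau=q^2\Omega(\Omega_*-\Omega)+qm(m-m_*)=q^2\Omega\Omega_*-(1-q+qmm_*).$$

For fixed $m$, the quantity $\Omega^2=q^{-2}-(1-m^2)q^{-1}$ decreases in $q\in(0,1)$. Hence $q_*\le q$ implies $q\Omega_*\ge\sqrt{1-q+qm_*^2}$. The Cauchy–Schwarz inequality now gives $v_\tau\ge0$. ∎

Case a) of Assumption 3.1 has no analogue for positive correlation.

*Proposition 3.10:* Take the binary symmetric channel with error probability $1/4$, and the true chain with $P_{01}=1/20$ and $P_{11}=1/10$. Fix $0<p_-\le p_*\le p_+<1$. For all sufficiently large $\tau_+$, the restriction of $L$ to $[p_-,p_+]\times[0,\tau_+]$ has a local maximum other than $\theta_*$.

*Proof:* Let $\Lambda_t:=g_1(Y_t)/g_0(Y_t)\in\{3,1/3\}$ and $L_0:=\mathbb E\log\big(g_0/(g_0+g_1)\big)(Y_t)$. Then $L(\theta)-L_0=\lim n^{-1}\mathbb E\log Z_n$, where

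$$Z_n:=\sum_{x_1,\dots,x_n}\ \prod_{t=1}^nP_{x_{t-1}x_t}\Lambda_t^{x_t},\qquad x_0=0 .$$

Put $\delta=1-\lambda$, which tends to 0 as $\tau\to\infty$, uniformly on $[p_-,p_+]$. The all-zero path gives

$$L-L_0\ge\log(1-\delta p).\tag{9}$$

The mean of $\Lambda_t^{2/3}$ is below $0.881$ in state 0 and below $1.681$ in state 1. Given the past, state 1 has probability at most $1/10$. So the conditional mean of $\Lambda_t^{2/3}$ is below $0.97$. Jensen's inequality and the subadditivity of $x\mapsto x^{2/3}$ then bound $L-L_0$ by $3/2$ times the logarithm of the spectral radius of

$$\begin{pmatrix}(1-\delta p)^{2/3}&0.97\,(\delta p)^{2/3}\\(\delta(1-p))^{2/3}&0.97\,(1-\delta(1-p))^{2/3}\end{pmatrix}.$$

This radius is $1-\frac23\delta p+O(\delta^{4/3})$. Hence there is $\tau_1>\tau_*$ such that $L<L_0$ on the whole segment $\tau=\tau_1$.

By (9), for large $\tau_+$ the maximum of $L$ over $[p_-,p_+]\times[\tau_1,\tau_+]$ is attained off that segment. This point is the required local maximum. ∎

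We now return to control. Suppose each action $u$ has its own rectangle $\Theta_u$, and let $\theta$ denote the collection of all the parameters. The adaptive policy $\pi^a$ operates in cycles $j=1,2,\dots$, each with two phases.

1) *Probing.* Apply each action $u$ for $j$ consecutive steps, and feed those observations to a copy of (4) reserved for $u$. Call the resulting estimate $\theta^j$.
2) *Control.* For $j^2$ steps, apply an action that minimizes (1) for the model $\theta^j$ at the current value of $\hat\psi_t$.

The adaptive filter $\hat\psi_t$ is updated at every step with the latest $\theta^j$, where $\theta^0$ is arbitrary. As in [9], past observations are never reprocessed.

*Theorem 3.11:* Suppose $\boldsymbol Y$ is finite and Assumption 3.1 holds for every action. Then $\pi^a$ is self-optimizing for every cost, every initial law and every initial guess.

*Proof:* By the proof of Theorem 3.9 and the last assertion of Lemma 3.8, $\theta^j\to\theta_*$ almost surely. By (3), $\hat\psi_t-\psi_t^*\to0$ almost surely, where $\psi_t^*$ is the true filter.

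Let $\varepsilon>0$ be a lower bound for all transition probabilities on $\prod_u\Theta_u$. Normalize each solution of (1) by $\min h_\theta=0$. The sum over $y$ in (1) is then a nonnegative concave function $H_u$ of $\xi_u(\psi)$.

Take $\psi$ with $h_\theta(\psi)=0$ and an action $u$ that is optimal there. Then $H_u(\xi_u(\psi))\le\rho_\theta\le\|c\|_\infty$. For any $\psi'$ we have $\boldsymbol\psi P(u)\ge\varepsilon\boldsymbol\psi'P(u)$, so concavity gives $H_u(\xi_u(\psi'))\le\|c\|_\infty/\varepsilon$. Thus

$$0\le h_\theta\le(1+1/\varepsilon)\|c\|_\infty\quad\text{for all }\theta .$$

At a control step of cycle $j$, equation (1) and this bound give

$$\begin{aligned}
&\mathbb E\big[c(X_t,U_t)+h_{\theta^j}(\hat\psi_{t+1})-h_{\theta^j}(\hat\psi_t)\mid Y_1,\dots,Y_t\big]\\
&\qquad\le\rho_{\theta^j}+K\big(|\hat\psi_t-\psi_t^*|+|\theta^j-\theta_*|\big).
\end{aligned}\tag{10}$$

The same inequality applies when the optimal controller of any fixed model $\theta'$ is run on any other model $\theta$. Summing it and using (3) yields $\rho_\theta\le\rho_{\theta'}+K|\theta-\theta'|$. So $\rho_\theta$ is continuous in $\theta$.

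The first $n$ steps contain $O(n^{2/3})$ probing steps and $O(n^{1/3})$ cycles. Sum (10) over the control steps, telescope within each cycle, and apply bounded convergence. This gives $J(\psi_0,\pi^a)\le\rho_{\theta_*}$. The reverse inequality is part of Lemma 2.1. ∎

## IV. CONCLUSION

For two-state chains with positive transitions and a known sensor, we have shown that the limiting likelihood has no false stationary point when the true chain is nonpositively correlated, or when the true chain and the sensor are symmetric. On the rectangles of Assumption 3.1, recursive maximum likelihood is globally consistent. For finitely many observations, adaptive control with sparse probing is then self-optimizing, with no hypothesis on the estimates.

The remaining case is a positively correlated true chain for which the chain or the sensor is asymmetric. There the quadratic form used in our proof is indefinite at positively correlated fits. Proposition 3.10 shows that false constrained maxima occur in this case, but they may lie on the boundary of the rectangle. We have not determined whether an unconstrained false stationary point can exist.

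## APPENDIX

*Proof of Lemma 3.1:* The likelihood of $Y_1,\dots,Y_n$ is $\boldsymbol\psi_0PG(Y_1)\cdots PG(Y_n)\mathbf 1$. Since $DP=P^\top D$, the column vector $G(Y_{t+1})P\cdots PG(Y_n)\mathbf 1$ is proportional to $D^{-1}\boldsymbol\psi'^\top_{t+1}$. Here $\psi'_{t+1}$ is the filter run from $p$ on the reversed sequence $Y_n,\dots,Y_{t+1}$. The derivative of the log-likelihood in a direction $\dot P$ is therefore

$$\sum_{t=0}^{n-1}\frac{\boldsymbol\psi_t\dot PD^{-1}\boldsymbol\psi'^\top_{t+1}}{\boldsymbol\psi_tPD^{-1}\boldsymbol\psi'^\top_{t+1}}.\tag{11}$$

Take expectations and divide by $n$. By (3), the derivative of $L$ is the mean of one term of (11), evaluated on the stationary forward and backward filters $\psi_0,\psi_1'$.

The true chain is reversible, so $(X_0,\psi_0)$ and $(X_1,\psi_1')$ have the same law. Given $(X_0,X_1)$, the two filters are independent, and the law of each depends only on its own state. By (2) for $P_*$, the joint law of the two pairs has density $1+\lambda_*zz'$ with respect to the product of its marginals.

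The denominator in (11) is $1+\lambda ss'$. The numerator is $ss'$ for $\dot P=\partial_\lambda P$, and $(1-\lambda)s'/\sigma$ for $\dot P=\partial_pP$. This proves (6).

In the same notation, the smoothed probability of $X_0=1$ is

$$\frac{1+M}2=\frac{(p+\sigma s)(1+\lambda\zeta_1s')}{1+\lambda ss'}=p+\frac{\sigma s+\lambda\sigma s'+\lambda(1-2p)ss'}{1+\lambda ss'} .$$

Taking expectations,

$$\mathbb E\,\frac{1+M}2=p+\sigma(1+\lambda)C+\lambda(1-2p)A.\tag{12}$$

∎

*Proof of Lemma 3.8:* The argument follows the usual pattern for projected stochastic approximation [11]. Let $S_t:=\hat w_t\,\partial_\eta\ell(\hat\eta_t,Y_t)$, which is bounded. We first show that

$$\sum_t\frac1t\big(S_t-\nabla L(\hat\theta_{t-1})\big)\quad\text{converges almost surely.}\tag{13}$$

Let $\mathcal F_t$ be the full history, including hidden states, through observation $t$. For large $t$ put $n=\lceil\log^2t\rceil$. Let $\tilde S_t$ be the score computed from the last $n$ observations only, starting from $(\eta,w)=(0,0)$, with the parameter frozen at $\hat\theta_{t-2n}$. By (3),

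$$|S_t-\tilde S_t|\le K(n\alpha^n+n/t).$$

Call $t$ exceptional if the state is altered during $[t-2n,t]$. The sum of $1/t$ over exceptional times is at most $K\sum_j j^{-2}\log^2(j+1)<\infty$. At all other times, (3) and geometric mixing of the true chain give

$$\big|\mathbb E[\tilde S_t\mid\mathcal F_{t-2n}]-\nabla L(\hat\theta_{t-1})\big|\le K\big(n\alpha^n+|\lambda_*|^n+n/t\big).$$

Both error bounds are summable against $1/t$.

Let $W_t:=\tilde S_t-\mathbb E[\tilde S_t\mid\mathcal F_{t-2n}]$ at nonexceptional times, and $W_t:=0$ otherwise. These variables are bounded, and $W_t$ is orthogonal to $W_{t'}$ for $t'\le t-2n$. Hence $\sum W_t/t$ converges in $L^2$, and its tail after time $a$ has second moment at most $K(\log^2a)/a$. This bound is summable along $a=i^2$, so those tails tend to zero almost surely. The partial sums vary by $O(1/i)$ between consecutive squares. This proves (13).

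Next consider two scalar recursions that are projected onto the same interval and start from the same point. They differ by at most twice the largest difference between the partial sums of their inputs. Indeed, while the first is above the second, projection can neither raise the first nor lower the second.

Fix $\delta\in(0,1)$, and cut time into consecutive blocks $(a,b]$ on which $\sum\gamma/t\to\delta$. Within a block the estimate moves by $O(\delta)$. Compare (4), coordinate by coordinate, with the recursion driven by the constant vector $\nabla L(\hat\theta_a)$. By (13) and the Lipschitz continuity of $\nabla L$,

$$\hat\theta_b=\Pi\big(\hat\theta_a+\delta\nabla L(\hat\theta_a)\big)+O(\delta^2)+o(1)\qquad(a\to\infty).$$

Let $\Gamma(\theta):=|\Pi(\theta+\nabla L(\theta))-\theta|$. This function is continuous, and by hypothesis it is positive on $\Theta\setminus\{\theta_*\}$. Coordinate by coordinate one has

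$$\nabla L\cdot\big(\Pi(\theta+\delta\nabla L)-\theta\big)\ge\delta\,\Gamma(\theta)^2 ,$$

and therefore

$$L(\hat\theta_b)\ge L(\hat\theta_a)+\delta\,\Gamma(\hat\theta_a)^2-K\delta^2-o(1).$$

Given $\epsilon>0$, the function $\Gamma$ is bounded away from zero on $\{L\le L(\theta_*)-\epsilon\}$. For small $\delta$, every sufficiently late block that starts in this set raises $L$ by a fixed amount. Within any late block, $L$ falls by at most $K\delta$. Hence

$$\liminf_{t\to\infty}L(\hat\theta_t)\ge L(\theta_*)-\epsilon-K\delta .$$

Let $\delta\to0$ and then $\epsilon\to0$. By hypothesis $\theta_*$ is the only maximizer of $L$ on the compact set $\Theta$, so $\hat\theta_t\to\theta_*$. ∎
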